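# A SHORT PROOF OF CONSISTENCY AND RATES FOR QUANTILES OF DATA WITH MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hansmann and Kohler (2017) studied the empirical quantile of an i.i.d. sample observed with arbitrary errors whose average absolute value $\eta_n$ tends to zero almost surely. They proved that it approaches the quantile set, and they bounded its rate of convergence when the distribution function is continuous at the quantile and satisfies a lower growth condition of order $\gamma$ there. We derive both results from one counting inequality. Beyond that inequality, consistency needs only the strong law for coin tossing, and the rate needs only Chebyshev's inequality. Under the same assumptions the argument gives the rate $n^{-1/(2\gamma)}+\eta_n^{1/(1+\gamma)}$, which equals theirs for $\gamma=1$ and has a better exponent of $\eta_n$ otherwise. We also prove their other three theorems and show that this exponent is optimal for every $\gamma>0$.

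*Key words and phrases:* Consistency, counting inequality, measurement errors, quantile estimation, rate of convergence.

## 1. Introduction

Consider independent copies $X_1,X_2,\ldots$ of a real random variable $X$ with distribution function $F$, and fix $\alpha\in(0,1)$. The $\alpha$-quantiles of $X$ form the closed interval $Q_{X,\alpha}$ with endpoints

$$q^{[low]}_{X,\alpha}=\min\{z:F(z)\ge\alpha\}\qquad\text{and}\qquad q^{[up]}_{X,\alpha}=\sup\{z:F(z)\le\alpha\}.$$

In place of $X_1,\ldots,X_n$ one observes real random variables $\bar X_{1,n},\ldots,\bar X_{n,n}$, which may depend on the sample in any way. All that is known is that

$$\eta_n:=\frac1n\sum_{i=1}^n|X_i-\bar X_{i,n}|\to0\quad a.s.\tag{1.1}$$

Write $F_n$ and $\bar F_n$ for the empirical distribution functions of the true and the observed values. For $p\in(0,1)$ their quantiles are

$$\hat q_{X,n,p}=\min\{z:F_n(z)\ge p\}\qquad\text{and}\qquad\hat q_{\bar X,n,p}=\min\{z:\bar F_n(z)\ge p\}.$$

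Errors that are only small on average were studied for regression by Kohler (2006) and for distribution estimation by Bott, Devroye, and Kohler (2013). The quantile problem is due to Hansmann and Kohler (2017). Their central results are that $\hat q_{\bar X,n,\alpha}$ approaches $Q_{X,\alpha}$ almost surely (their Theorem 1) and a bound on its rate of convergence under a local condition on $F$ (their Theorem 4). They also estimated the endpoints of $Q_{X,\alpha}$, extending Feldman and Tucker (1966), and proved two impossibility results.

The usual route to such results is truncation (cf., e.g., Appendix A.3 in Jiang, Barber, Pananjady, and Xie (2026) for a recent argument of this type). At most a fraction $\eta_n/a$ of the errors exceed a threshold $a>0$, and one deduces

$$\hat q_{X,n,\alpha-\eta_n/a}-a\le\hat q_{\bar X,n,\alpha}\le\hat q_{X,n,\alpha+\eta_n/a}+a\tag{1.2}$$

whenever both levels lie in $(0,1)$. It remains to choose $a$ and to analyze the error-free quantiles at levels that are random and may depend on the sample. This is normally done by bounding $F_n-F$ uniformly and then inverting $F$. To our recollection the original proofs also start from truncation. We did not have the supplement containing them at hand, so our comparison is with this method and not with their text.

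In this note we use instead the inequality

$$(\hat q_{\bar X,n,p}-x)\,(F_n(x)-p)\le\eta_n\qquad\text{for all }x\in\mathbb R.\tag{1.3}$$

It bounds the estimate, from either side, directly in terms of the binomial proportion $F_n(x)$. The threshold, the shifted levels and the error-free quantiles all disappear, and no uniform limit theorem is needed. The strong law at a fixed point $x$ gives consistency (Theorem 1), and Chebyshev's inequality gives the rate (Theorem 4).

The idea behind (1.3) has predecessors. It rests on the same kind of count as (1.2). Geometrically, its left side, when positive, is the area of a rectangle between the graphs of $F_n$ and $\bar F_n$. The whole area between these graphs is their Wasserstein distance, which is at most $\eta_n$ (cf., e.g., Bobkov and Ledoux (2019)). Extreme quantiles over Wasserstein balls were studied by Liu, Mao, Wang, and Wei (2022) and Han and Liu (2024). Proposition 5.1 in Dedecker, Merlevède, and Rio (2022) is a related comparison with normal quantiles. Our union bound over dyadic scales is the familiar peeling device (cf., e.g., Section 3.2 in van der Vaart and Wellner (1996)). The contribution here is the observation that the form (1.3) makes the analysis of error-free quantiles unnecessary.

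The simplification concerns Theorems 1, 2 and 4. For completeness we also prove the impossibility results, Theorems 3 and 5, by a single diagonal construction of a standard kind.

As to notation, $\to^{\mathbf P}$ denotes convergence in probability, $I_A$ is the indicator of $A$, $x_+=\max\{x,0\}$, and $G(x-)$ is the left limit of $G$ at $x$. For nonnegative random variables, $V_n=O_{\mathbf P}(W_n)$ means $\lim_{C\to\infty}\limsup_n\mathbf P\{V_n>CW_n\}=0$. An estimate $\hat q_n$ is any measurable real function of the $n$ observations. For $p\notin(0,1)$ we put $\hat q_{\bar X,n,p}=0$; this convention affects no limit below.

Section 2 states the results, with the theorems numbered as in Hansmann and Kohler (2017). Section 3 contains the proofs.

## 2. Main results

### 2.1. Strong consistency

The first result requires no assumption on $F$. The original statement is the case $p_n=\alpha$.

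**Theorem 1.** *Assume (1.1), and let $p_n$ be possibly random levels with $p_n\to\alpha$ a.s. Then*

$$\operatorname{dist}\big(\hat q_{\bar X,n,p_n},Q_{X,\alpha}\big)\to0\quad a.s.$$

**Corollary 1.** *If (1.1) holds and $X$ has only one $\alpha$-quantile, then $\hat q_{\bar X,n,\alpha}$ converges to it a.s.*

**Proof.** Apply Theorem 1 to the one-point set $Q_{X,\alpha}$. □

When a vanishing bound on $\eta_n$ is known, a small change of level selects either endpoint of $Q_{X,\alpha}$.

**Theorem 2.** *Assume that $\eta_n\le b_n$ a.s., where $b_n\to0$ a.s. Let $c_n\to0$ satisfy $c_n\ge\sqrt{(\log\log n)/n}$ for all large $n$, and put*

$$\alpha_n=\alpha-c_n-\sqrt{b_n},\qquad\beta_n=\alpha+c_n+\sqrt{b_n}.$$

*Then $\hat q_{\bar X,n,\alpha_n}\to q^{[low]}_{X,\alpha}$ a.s. and $\hat q_{\bar X,n,\beta_n}\to q^{[up]}_{X,\alpha}$ a.s.*

**Remark 1.** This covers Hansmann and Kohler's choice $c_n=2\sqrt{2\log\log(n/2)/n}$ and all the choices in their Remark 2.

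Without such a bound no estimate of the lower endpoint is universally consistent, even for observations $\bar X_{i,n}=\bar X_i$ that do not depend on $n$.

**Theorem 3.** *For every sequence of estimates $\hat q_n$ there are a random variable $X$, independent copies $X_1,X_2,\ldots$, and observations $\bar X_1,\bar X_2,\ldots$ satisfying (1.1), such that $\hat q_n$ does not converge to $q^{[low]}_{X,\alpha}$ in probability.*

**Remark 2.** The same holds for the upper endpoint, because $q^{[up]}_{X,\alpha}=-q^{[low]}_{-X,1-\alpha}$.

### 2.2. Rate of convergence

Write $q=q^{[low]}_{X,\alpha}$ and let $\gamma>0$. The condition of Hansmann and Kohler is that, for some $c,\zeta>0$,

$$F\text{ is continuous at }q\quad\text{and}\quad|F(x)-F(q)|\ge c\,|x-q|^\gamma\ \text{ for }|x-q|\le\zeta.\tag{2.1}$$

**Theorem 4.** *If (1.1) and (2.1) hold, then*

$$\big|\hat q_{\bar X,n,\alpha}-q^{[low]}_{X,\alpha}\big|=O_{\mathbf P}\Big(n^{-1/(2\gamma)}+\eta_n^{1/(1+\gamma)}\Big).$$

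**Remark 3.** Since $1+\gamma$ lies between $2$ and $2\gamma$, we have $\eta_n^{1/(1+\gamma)}\le\eta_n^{1/(2\gamma)}+\eta_n^{1/2}$. Theorem 4 therefore implies the original bound

$$O_{\mathbf P}\Big((1/\sqrt n)^{1/\gamma}+(\sqrt{\eta_n})^{1/\gamma}+\sqrt{\eta_n}\Big),$$

and improves its dependence on $\eta_n$ when $\gamma\ne1$. In terms of (1.2), the two bounds correspond to the thresholds $a=\sqrt{\eta_n}$ and $a=\eta_n^{1/(1+\gamma)}$.

The second term in Theorem 4 cannot be reduced by any estimate. Hansmann and Kohler proved this for $\gamma=1$.

**Theorem 5.** *Let $\gamma>0$. For every sequence of estimates $\hat q_n$ there are a random variable $X$ satisfying (2.1), independent copies $X_1,X_2,\ldots$, and observations $\bar X_1,\bar X_2,\ldots$ with $0<\eta_n\to0$ a.s., such that*

$$\big|\hat q_n-q^{[low]}_{X,\alpha}\big|=O_{\mathbf P}\big(n^{-1/(2\gamma)}+\tilde\eta_n\big)\tag{2.2}$$

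*fails for every sequence of nonnegative random variables $\tilde\eta_n$ with $\tilde\eta_n/\eta_n^{1/(1+\gamma)}\to^{\mathbf P}0$.*

## 3. Proofs

The two central results, Theorems 1 and 4, are proved in Sections 3.1 and 3.4. Each of them uses Lemma 1 and no other result of this note.

### 3.1. Proof of Theorem 1

**Lemma 1.** *For all $p\in(0,1)$ and $x\in\mathbb R$,*

$$(\hat q_{\bar X,n,p}-x)\,(F_n(x)-p)\le\eta_n.$$

**Proof.** Put $z=\hat q_{\bar X,n,p}$. At most $np$ observations are $<z$, and at least $np$ are $\le z$. Exactly $nF_n(x)$ true values are $\le x$.

If $x<z$, then at least $n(F_n(x)-p)$ indices satisfy $X_i\le x<z\le\bar X_{i,n}$. If $x\ge z$, then at least $n(p-F_n(x))$ indices satisfy $\bar X_{i,n}\le z\le x<X_i$. In both cases each such index contributes at least $|z-x|$ to $n\eta_n$. □

**Proof of Theorem 1.** Fix $x>q^{[up]}_{X,\alpha}$. By the strong law of large numbers, $F_n(x)-p_n\to F(x)-\alpha>0$ a.s. So almost surely, for large $n$, Lemma 1 gives

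$$\hat q_{\bar X,n,p_n}\le x+\frac{\eta_n}{F_n(x)-p_n}\to x.$$

For $x<q^{[low]}_{X,\alpha}$ the denominator has a negative limit, and the inequality is reversed. Letting $x$ approach the two endpoints through the rationals, we obtain

$$q^{[low]}_{X,\alpha}\le\liminf_n\hat q_{\bar X,n,p_n}\le\limsup_n\hat q_{\bar X,n,p_n}\le q^{[up]}_{X,\alpha}\quad a.s.\qquad\square$$

### 3.2. Proof of Theorem 2

We use the law of the iterated logarithm for coin tossing (Khintchine (1924)): if $S_n$ counts the successes in the first $n$ of a sequence of independent trials with success probability $p$, then

$$\limsup_n\frac{|S_n/n-p|}{\sqrt{(\log\log n)/n}}=\sqrt{2p(1-p)}<1\quad a.s.$$

Write $Q_{X,\alpha}=[l,u]$. Since $F(l)\ge\alpha\ge F(u-)$, almost surely we have, for large $n$,

$$F_n(l)-\alpha_n>\sqrt{b_n}\qquad\text{and}\qquad\beta_n-F_n(u-)>\sqrt{b_n}.$$

Apply Lemma 1 with $p=\alpha_n$ and $x=l$, and again with $p=\beta_n$ and $x\uparrow u$. As $\eta_n\le b_n$, this gives

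$$\hat q_{\bar X,n,\alpha_n}\le l+\sqrt{b_n}\qquad\text{and}\qquad\hat q_{\bar X,n,\beta_n}\ge u-\sqrt{b_n}.$$

Both estimates approach $[l,u]$ by Theorem 1, so they converge a.s. to $l$ and $u$, respectively. □

### 3.3. Proof of Theorem 3

Call data $(X_i,\bar X_i)_{i\ge1}$ *admissible for $X$* if the $X_i$ are independent copies of $X$ and $0<\eta_n\to0$ a.s. Call $\hat q_n$ *consistent at $X$* if $\hat q_n\to^{\mathbf P}q^{[low]}_{X,\alpha}$ for all such data. The next lemma serves for both Theorem 3 and Theorem 5.

**Lemma 2.** *Let $X,Y_1,Y_2,\ldots$ be bounded random variables with $Y_k\downarrow X$, and let $\varepsilon_k>0$. Suppose that $\hat q_n$ is consistent at every $Y_k$. Then there are admissible data for $X$ and integers $n_1<n_2<\cdots$ with $n_k\ge1/\varepsilon_k$, such that for all $k$*

$$\mathbf P\Big\{\big|\hat q_{n_k}-q^{[low]}_{Y_k,\alpha}\big|\le\varepsilon_k\ \text{ and }\ \eta_{n_k}\le\mathbf E(Y_k-X)+\varepsilon_k\Big\}\ge\frac12.\tag{3.1}$$

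**Proof.** Take independent copies $(X_i,Y_{1,i},Y_{2,i},\ldots)$, $i\ge1$, of $(X,Y_1,Y_2,\ldots)$. Start with $n_0=1$ and $\bar X_1=Y_{1,1}+1$, which makes all average errors below positive.

Suppose that $\bar X_i$ has been fixed for $i\le n_{k-1}$. Continue provisionally with $\bar X_i=Y_{k,i}$ for all $i>n_{k-1}$. This sequence differs from $(Y_{k,i})_i$ in finitely many places, so the estimates computed from it converge in probability to $q^{[low]}_{Y_k,\alpha}$. By the strong law, its average distance from $(X_i)_i$ converges a.s. to $\mathbf E(Y_k-X)$. Hence (3.1) holds for some $n_k>\max\{n_{k-1},1/\varepsilon_k\}$. Fix the observations up to $n_k$ and repeat. Later steps do not affect (3.1).

The final sequence satisfies $0\le\bar X_i-X_i\le Y_{k,i}-X_i$ for all $i>n_{k-1}$. Thus $\limsup_n\eta_n\le\mathbf E(Y_k-X)$ a.s. for every $k$, and these bounds tend to zero by dominated convergence. □

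**Proof of Theorem 3.** Let $U$ be uniform on $(0,1)$, and put $X=I_{\{U\ge\alpha\}}$ and $Y_k=I_{\{U>\alpha-1/k\}}$. Then $Y_k\downarrow X$. The lower $\alpha$-quantile is $0$ for $X$ and $1$ for every $Y_k$.

If $\hat q_n$ is not consistent at some $Y_k$, we are done. Otherwise Lemma 2 with $\varepsilon_k=1/2$ yields admissible data for $X$ with $\mathbf P\{\hat q_{n_k}\ge1/2\}\ge1/2$ for all $k$. So $\hat q_n$ is not consistent at $X$. □

### 3.4. Proof of Theorem 4

Continuity at $q$ gives $F(q)=\alpha$. Call $t\in(0,\zeta]$ *good* if both $F_n(q+t)-\alpha$ and $\alpha-F_n(q-t)$ are at least $ct^\gamma/2$. For good $t$, Lemma 1 at $x=q\pm t$ gives

$$|\hat q_{\bar X,n,\alpha}-q|\le t+\frac{2\eta_n}{ct^\gamma}.\tag{3.2}$$

The two quantities in the definition have mean at least $ct^\gamma$ by (2.1), and variance at most $1/(4n)$. By Chebyshev's inequality, a fixed $t\in(0,\zeta]$ fails to be good with probability at most $2/(nc^2t^{2\gamma})$.

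Fix $M>0$ and put $t_j=2^jMn^{-1/(2\gamma)}$ for $j\ge0$. Then all $t_j\le\zeta$ are good, except with probability at most

$$\sum_{j\ge0}\frac{2}{nc^2t_j^{2\gamma}}=\frac{2}{c^2M^{2\gamma}(1-4^{-\gamma})}.\tag{3.3}$$

Let $t$ be the first $t_j$ with $t_j^{1+\gamma}\ge\eta_n$. Then $t\le Mn^{-1/(2\gamma)}+2\eta_n^{1/(1+\gamma)}$, so $\mathbf P\{t>\zeta\}\to0$. Whenever $t$ is good, (3.2) yields

$$|\hat q_{\bar X,n,\alpha}-q|\le\Big(1+\frac2c\Big)t\le\Big(1+\frac2c\Big)\Big(Mn^{-1/(2\gamma)}+2\eta_n^{1/(1+\gamma)}\Big).$$

Since (3.3) does not depend on $n$ and tends to zero as $M\to\infty$, the theorem follows. □

### 3.5. Proof of Theorem 5

Let $X$ have the distribution function

$$F(x)=\alpha+\operatorname{sgn}(x)|x|^\gamma\qquad\text{for }-\alpha^{1/\gamma}\le x\le(1-\alpha)^{1/\gamma}.$$

It satisfies (2.1) with $q=0$. Put

$$Y_k=g_k(X),\qquad g_k(x)=x+\tfrac12\big(\tfrac1k-|x|\big)_+.$$

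The map $g_k$ is a piecewise linear increasing bijection of $\mathbb R$ with slopes in $[1/2,3/2]$. Hence $Y_k$ has the continuous distribution function $F\circ g_k^{-1}$, has lower $\alpha$-quantile $g_k(0)=1/(2k)$, and satisfies (2.1) with $c=(2/3)^\gamma$. Moreover, $Y_k\downarrow X$ and

$$\mathbf E(Y_k-X)\le\frac1{2k}\,\mathbf P\{|X|<1/k\}\le k^{-1-\gamma}.$$

Suppose first that $\hat q_n$ is not consistent at some $Y_k$. Then this $Y_k$, with admissible data on which convergence fails, proves the theorem. Indeed, every permitted $\tilde\eta_n$ tends to zero in probability, so (2.2) would imply convergence.

Otherwise take the data for $X$ given by Lemma 2 with $\varepsilon_k=k^{-1-2\gamma}/4$. Then $n_k^{-1/(2\gamma)}\le k^{-1-1/(2\gamma)}$, and with probability at least $1/2$,

$$|\hat q_{n_k}|\ge\frac1{4k}\qquad\text{and}\qquad\eta_{n_k}^{1/(1+\gamma)}\le\frac2k.$$

On this event,

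$$\frac{n_k^{-1/(2\gamma)}+\tilde\eta_{n_k}}{|\hat q_{n_k}|}\le4k^{-1/(2\gamma)}+\frac{8\,\tilde\eta_{n_k}}{\eta_{n_k}^{1/(1+\gamma)}}.$$

The right side tends to zero in probability. Therefore, for every $C>0$,

$$\limsup_n\mathbf P\big\{|\hat q_n|>C\,(n^{-1/(2\gamma)}+\tilde\eta_n)\big\}\ge\frac12.$$

As $q^{[low]}_{X,\alpha}=0$, (2.2) fails. □
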